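# The Smallest Prediction Sets for a Full Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how precisely the full ranking of $N=n+m$ items can be certified from a black-box algorithm and the true relative order of $n$ calibration items. This is the setting of Fermanian, Humbert and Blanchard (2025), whose rank intervals carry an overhead of order $N/\sqrt n$ when $m\ge n$. We measure a set of rankings by its *width*, the $N$-th root of its cardinality. For an error-free algorithm, rank intervals cannot reach a width of smaller order than $N/n$. The optimal width is instead asymptotic to $e\log(1/\beta)N/n^2$ at confidence $1-\beta$ when $1\ll n\ll\sqrt N$. For an arbitrary algorithm, we construct a valid set whose width is at most a constant times the geometric mean of the *worse half* of the rank errors, each increased by $N/n^2+\log N$. Apart from the $\log N$ term, this is minimax optimal for every error profile bounded by $N/n^{3/2}$. The key step is a counting inequality for permutations, derived from Hilbert's inequality and Dyson's integral.

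## 1 Introduction

A ranking algorithm often has to order many items when the true order is known for only a few. Fermanian et al. (2025) showed how to quantify its uncertainty in this situation, assuming only exchangeability. Their method, TCPR, gives an interval for the rank of each of $m$ new items and controls the proportion of intervals that miss. It pays for not knowing where the $n$ calibration items stand among all $N=n+m$ items, and their experiments show that this cost matters more as the algorithm improves.

We ask how much of the cost is necessary. A statement such as "at most $\alpha m$ of these intervals miss" describes a set of candidate rankings. We therefore consider all data-dependent sets $\widehat{\mathcal C}$ of permutations that contain the true ranking $\sigma$ with high probability,
$$
\mathbb P(\sigma\in\widehat{\mathcal C})\ge 1-\beta, \tag{1}
$$
and we minimize their **width**
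$$
W(\widehat{\mathcal C})=|\widehat{\mathcal C}|^{1/N}.
$$
Width is on the scale of an interval length. For an integer $1\le w\le N$, the set of permutations that move every item by at most $w$ has width between $w/e^2$ and $2w+1$.

**Contributions.** We construct one valid set that adapts to the unknown errors of the algorithm (Theorem 3.1), and prove a corresponding lower bound for all methods (Theorem 3.2). Together they show that relative ranks have two costs. The first is a resolution limit $N/n^2$, the typical distance between the two closest calibration items. The second is that, for errors below $N/n^{3/2}$, extra accuracy on the better half of the items cannot be certified in the worst case, even if that half is ranked exactly.

For an error-free algorithm we also find the exact constant. When $n\to\infty$ and $n^2\ll N\le e^n$, the comparison is as follows.

| Method | Size for an error-free algorithm |
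|---|---|
| TCPR (explicit envelope, residual score) | interval length $\gtrsim N/\sqrt n$ |
| Any valid interval procedure (Proposition 3.5) | width $\gtrsim N/n$ |
| Optimal set (Theorem 3.4) | width $\sim e\log(1/\beta)\,N/n^2$ |

## 2 Background

### 2.1 Rank intervals from relative ranks

TCPR encloses the unknown ranks of the calibration items in an envelope, using the joint law of conformal p-values (Gazin et al., 2024). It then calibrates on the largest scores that the envelope permits. With the explicit envelope and the residual score, the intervals have length at least of order $m/\sqrt n$, whatever the algorithm. Liao et al. (2026) obtain shorter intervals by replacing the envelope with the negative hypergeometric law of each rank. For $m\ge n$, the spread of that law is still of order $N/\sqrt n$.

### 2.2 Joint prediction sets

Joint sets for a batch of labels go back to Vovk (2013). Behboodi et al. (2025) relate their growth rate to conditional entropy, in a classification setting with observed calibration labels. Our width is the analogue of the exponential of their efficiency rate.

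Lee and Ren (2026) certify pairwise orders of test outcomes. They show that family-wise error control requires $n$ at least of order $m$, whereas our sets are informative for $n\ll m$. A recent preprint (arXiv:2612.34712) builds conformal sets of permutations from many exchangeable calibration permutations. Here we observe a single pattern of the permutation to be predicted.

### 2.3 Related work in ranking

Weighted inversion counts were studied by Kumar and Vassilvitskii (2010), and the comparison of inversions with displacements goes back to Diaconis and Graham (1977). Sums of logarithms of rank errors govern sorting with predictions (Bai and Coester, 2023).

The birthday effect behind the scale $N/n^2$ is familiar from monotonicity testing with random samples (Goldreich et al., 2000; Fischer et al., 2002). Those results distinguish sorted inputs from inputs that are far from sorted. Our problem is to count all the rankings that a sample fails to exclude. To our knowledge, the bounds below are new.

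## 3 Optimal prediction sets for a full ranking

**Notation:** We write $[N]=\{1,\dots,N\}$ and $\mathfrak S_N$ for its permutations. Throughout, $2\le n<N$, $M=\lfloor N/2\rfloor$ and $\beta\in(0,1)$. An inversion of $\sigma$ is a pair $i<j$ with $\sigma(i)>\sigma(j)$.

### 3.1 Setting

As in Fermanian et al. (2025), the pairs (features, true rank) are exchangeable, the true ranks have no ties, and the algorithm treats the items symmetrically. Break ties in its predictions at random and name each item by its predicted rank. Let $\sigma(i)$ be the true rank of item $i$, and let $S\subset[N]$ be the calibration set.

By exchangeability, $S$ is a uniform $n$-subset given $\sigma$. We denote this conditional law by $\mathbb P_\sigma$. The data are $S$ and the relative order of $(\sigma(i))_{i\in S}$. A procedure, possibly randomized, is **valid** if (1) holds under every $\mathbb P_\sigma$.

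A valid procedure satisfies (1) in every exchangeable model. Conversely, each $\mathbb P_\sigma$ arises from such a model: list $[N]$ in random order, use these numbers as features and predictions, and give feature $i$ the true rank $\sigma(i)$. Our lower bounds therefore apply to every distribution-free method.

The rank errors are $d_i(\sigma)=|\sigma(i)-i|$, sorted as $d_{(1)}\ge\dots\ge d_{(N)}$. For $f\ge1$, define
$$
\Phi_f(d)=\Big(\prod_{i=1}^{M}\big(f+d_{(i)}\big)\Big)^{1/M}.
$$
This quantity ignores the smaller half of the errors.

### 3.2 Methodology and main results

We never estimate an absolute rank. Instead, we weight each inversion by the reciprocal of its length. For an integer $w\ge1$, let
$$
H_w(\sigma)=\sum_{i<j}\frac{\mathbf 1\{\sigma(i)>\sigma(j)\}}{w+j-i},
\qquad
\widehat H_w(\sigma,S)=\frac1p\sum_{\substack{i<j\\ i,j\in S}}\frac{\mathbf 1\{\sigma(i)>\sigma(j)\}}{w+j-i},
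$$
where $p=n(n-1)/(N(N-1))$. The second quantity is observable and is an unbiased estimate of the first. Put
$$
w_0=\lceil\max(N/n^2,\log N)\rceil,\qquad \mathcal W=\{2^kw_0: k=0,1,\dots\}\cap[1,4N],
$$
$$
G(\sigma)=\min_{w\in\mathcal W}\Big\{\log w+\frac2N H_w(\sigma)\Big\}.
$$
Define $\widehat G(\sigma,S)$ in the same way from $\widehat H_w$, and let
$$
T(\sigma,S)=\widehat G(\sigma,S)+\mathbf 1\{\sigma\text{ has an inversion inside }S\}.
$$
Our set inverts the exact test based on $T$. With $S'$ a fresh uniform $n$-subset,
$$
\widehat{\mathcal C}^\star=\Big\{\tau\in\mathfrak S_N:\ \mathbb P_{S'}\big(T(\tau,S')\le T(\sigma,S)\big)>\beta\Big\}.
$$

**Theorem 3.1.** *The procedure $\widehat{\mathcal C}^\star$ is valid. For each $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\beta$ and $\varepsilon$, such that for all $n,N,\sigma$,*
$$
\mathbb P_\sigma\Big(W(\widehat{\mathcal C}^\star)\le C\,\Phi_{w_0}\big(d(\sigma)\big)\Big)\ge1-\varepsilon .
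$$

The next result shows that the term $N/n^2$ and the restriction to the worse half are both unavoidable.

**Theorem 3.2.** *Let $\varepsilon\in(0,1/2)$ and $N/n^{3/2}\ge D_1\ge\dots\ge D_N\ge0$. For every valid procedure there is a ranking $\sigma$ with $d_{(i)}(\sigma)\le D_i$ for all $i$, such that*
$$
\mathbb P_\sigma\Big(W(\widehat{\mathcal C})\ge e^{-9}\varepsilon^2\,\Phi_{1+N/n^2}(D)\Big)\ge1-\beta-2\varepsilon .
$$

The procedure in Theorem 3.2 may be tailored to $D$, while $\widehat{\mathcal C}^\star$ does not use $D$. The two bounds agree up to constants if $n^2\le N/\log N$, and also if $D_M\ge\log N$. In the remaining cases they differ by a factor $O(\log N)$.

**Example 3.3 (comparison with the oracle).** Take $N=n^2$, with $D_i=\sqrt n$ for $i\le M$ and $D_i=0$ otherwise. By the two theorems, the minimax width has order $\sqrt n$.

An oracle that sees the absolute ranks on $S$ does polynomially better. It estimates $L(\sigma)=N^{-1}\sum_i\log(1+d_i(\sigma))$ by the average $\widehat L$ over $S$, whose variance is at most $(\log N)^2/n$. By Chebyshev's inequality, the set $\{\tau:L(\tau)\le\widehat L+\log N/\sqrt{\beta n}\}$ is valid. Summing over all maps $[N]\to[N]$ gives $\sum_\tau e^{-NL(\tau)}\le(1+2\log N)^N$. Hence this set has width $O(n^{1/4}\log n)$ with probability tending to one.

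For an error-free algorithm, $\sigma=\mathrm{id}$, the $\log N$ term disappears and $\widehat{\mathcal C}^\star$ attains the optimal constant.

**Theorem 3.4.** *Fix $\beta$, let $n\to\infty$ with $n/N\to0$, and set*
$$
\kappa=\frac{N}{n^2}\log\frac1\beta,\qquad W^\star=\frac{(1+\kappa)^{1+\kappa}}{\kappa^{\kappa}} .
$$

1. *Whenever $S$ contains no inversion, $W(\widehat{\mathcal C}^\star)\le(1+o(1))W^\star$.*
2. *For each $\eta>0$ there is $c>0$ such that, eventually, every valid procedure satisfies $\mathbb P_{\rm id}\big(W(\widehat{\mathcal C})\ge(1-\eta)W^\star\big)\ge c$.*

*In particular, the minimum of $(\mathbb E_{\rm id}|\widehat{\mathcal C}|)^{1/N}$ over valid procedures is $(1+o(1))W^\star$.*

We have $W^\star\sim e\kappa$ when $n\ll\sqrt N$, and $W^\star\to1$ exactly when $n\gg\sqrt N$. Thus $\sqrt N$ is the calibration size beyond which a perfect ranking can be certified up to $o(1)$ bits per item.

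Rank intervals cannot achieve this. An **interval procedure** outputs intervals $I_i\ni i$ and an integer $t$. Its set consists of the rankings $\tau$ that agree with the observed order on $S$ and have $\tau(i)\notin I_i$ for at most $t$ items. The false coverage guarantee of TCPR has this form for both of its scores, with $I_i=[N]$ for $i\in S$.

**Proposition 3.5.** *Let $\varepsilon\in(0,1/2)$ and $2n/\varepsilon\le N\le e^n$. Every valid interval procedure satisfies*
$$
\mathbb P_{\rm id}\Big(W(\widehat{\mathcal C})\ge\frac{\varepsilon N}{30\,n}\Big)\ge1-\beta-\varepsilon .
$$

The reason is that $N/n$ unsampled items can shift all the other ranks together. A joint set pays for this shift once, while intervals pay for it at every item.

### 3.3 An alternative target: the cost of finishing the ranking

One application in Fermanian et al. (2025) pairs a cheap algorithm with an expensive, reliable one. Suppose that after calibration we must announce a number $B$ of expensive comparisons, and then recover $\sigma$ within that budget with probability $1-\beta$.

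Fredman (1976) showed that an unknown element of any $\mathcal C\subset\mathfrak S_N$ can be identified with $\log_2|\mathcal C|+2N$ comparisons. Conversely, given the data and its random seed, an algorithm with budget $B$ has at most $2^B$ possible outputs, and these form a valid set. The optimal budget is therefore $N\log_2W+O(N)$, where $W$ is the optimal width.

## 4 Counting rankings by weighted inversions

Theorem 3.1 rests on the fact that few permutations have a small value of $H_w$.

**Theorem 4.1.** *For all integers $N\ge2$ and $w\ge1$,*
$$
\sum_{\sigma\in\mathfrak S_N}e^{-2H_w(\sigma)}\le\big(e^{14}\,w\,N^{4/w}\big)^N .
$$

The coefficient $2$ cannot be lowered. With a coefficient $0\le c<2$, Jensen's inequality bounds the sum from below by $N!\,(1+N/w)^{-cN/2}$. For $w=\lceil\log N\rceil$ and large $N$, this exceeds the right-hand side. The coefficient $2$ is also what produces the fraction one half in $\Phi$.

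It remains to relate $G$ to the rank errors and to its estimate.

**Proposition 4.2.** *There is a universal constant $K$ such that, for every $\sigma$,*
$$
G(\sigma)\le\log\big(36\,\Phi_{w_0}(d(\sigma))\big)
\qquad\text{and}\qquad
\mathbb E_\sigma\big(\widehat G(\sigma,S)-G(\sigma)\big)^2\le K^2 .
$$

## 5 Conclusion

The relative order of $n$ items can certify a full ranking down to width $N/n^2$, well beyond what rank intervals allow. For errors below $N/n^{3/2}$, the minimax width is set by the worse half of the predictions.

The gain concerns the ranking as a whole and does not shorten the interval of a single item. The constant in Theorem 3.1 is large, and we have not optimized it. Two questions remain open: whether $\log N$ can be removed from $w_0$, and what the minimax width is for error profiles above $N/n^{3/2}$, where triples of calibration items become informative.

# Appendix

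## A Proofs

### A.1 Restatement of classical results

**Hilbert's inequality** (see Montgomery and Vaughan, 1974). For finite complex sequences $x,y$,
$$
\Big|\sum_{a\ne b}\frac{\bar x_ay_b}{b-a}\Big|\le\pi\|x\|_2\|y\|_2. \tag{2}
$$

**Dyson's integral** (see Forrester and Warnaar, 2008). If $z_1,\dots,z_w$ are independent and uniform on the unit circle and $\gamma>-1/w$, then
$$
\mathbb E\prod_{i<j}|z_i-z_j|^{2\gamma}=\frac{\Gamma(1+w\gamma)}{\Gamma(1+\gamma)^w}. \tag{3}
$$

**The Harris and Janson inequalities** (see Alon and Spencer, 2016). In a graph with $E$ edges and maximum degree at most $t$, keep each vertex independently with probability $q$. Since at most $Et$ unordered pairs of edges share a vertex, these inequalities give
$$
(1-q^2)^E\le\mathbb P(\text{no edge has both ends kept})\le\exp\big(-Eq^2(1-tq)\big). \tag{4}
$$

We also use three counting facts.

- An integer $k\ge0$ has at most $e^{\pi\sqrt{2k/3}}$ partitions (see Apostol, 1976).
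- Inversion tables identify $\mathfrak S_N$ with the integer vectors $(c_j)_{j\in[N]}$ satisfying $0\le c_j<j$. The number of inversions is $\sum_jc_j$.
- For every integer $u\ge0$ and every $b>0$, the exponential series gives
$$
u!\ge b^ue^{-b}. \tag{5}
$$

### A.2 Proof of Theorem 3.1

We use Theorem 4.1 and Proposition 4.2, which are proved in A.6 and A.7.

Let $F_\sigma$ be the distribution function of $T(\sigma,S)$. The true ranking is excluded exactly when $F_\sigma(T(\sigma,S))\le\beta$, which has probability at most $\beta$. This proves validity.

Let $\tau\in\widehat{\mathcal C}^\star$. The event $T(\tau,S')\le T(\sigma,S)$ has probability greater than $\beta$. By Proposition 4.2, the event $|\widehat G(\tau,S')-G(\tau)|\le K/\sqrt\beta$ has probability at least $1-\beta$. The two events intersect, so
$$
G(\tau)\le g:=T(\sigma,S)+K/\sqrt\beta .
$$
Every $w\in\mathcal W$ satisfies $N^{4/w}\le e^4$, and $|\mathcal W|\le3+2\log_2n\le e^N$. By Theorem 4.1,
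$$
|\{\tau:G(\tau)\le g\}|\le\sum_{w\in\mathcal W}e^{Ng}w^{-N}\sum_\tau e^{-2H_w(\tau)}\le e^{N(g+19)} .
$$
With probability at least $1-\varepsilon$, Proposition 4.2 gives $T(\sigma,S)\le G(\sigma)+1+K/\sqrt\varepsilon$. Its bound on $G(\sigma)$ then proves the theorem with $C=36\exp(20+K/\sqrt\beta+K/\sqrt\varepsilon)$. ∎

### A.3 Proof of Theorem 3.2

We follow Le Cam's two-prior method. The idea is that two sampled items cannot distinguish a uniformly shuffled block from a block that is reversed with probability one half.

**The blocks.** For $i\le M$, let $b_i$ be the largest power of two not exceeding $\max(1,\varepsilon N/n^2,\varepsilon D_i)$. Then
$$
\frac\varepsilon6\Big(1+\frac N{n^2}+D_i\Big)\le b_i\le N. \tag{6}
$$
For each value $b$, divide $\{i\le M:b_i=b\}$ into groups of size $b$ and at most one smaller group. To a group of size $u$, associate a *cell* made of two adjacent blocks of $u$ consecutive integers. Arrange the cells so that they tile $[2M]$. If $N$ is odd, item $N$ stays fixed throughout.

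Call a cell *active* if $b>\max(1,\varepsilon N/n^2)$. In that case, $b\le\varepsilon D_i\le\varepsilon N/n^{3/2}$ for every $i$ in its group.

**The priors.** Under $\nu_0$, an independent fair coin selects one block in each active cell, and that block is reversed. All other items are fixed. The $u$ items of a reversed block have errors smaller than $b$, and we can match them to the $u$ indices of the group. Hence $d_{(i)}(\sigma)\le D_i$ for all $i$, for every $\sigma$ in the support of $\nu_0$.

The prior $\nu_1$ is uniform on the set $\mathcal F$ of permutations that map every block to itself.

**Indistinguishability.** Call $S$ *good* if no block of an inactive cell contains two of its points and no active cell contains three. Any $k$ given items all lie in $S$ with probability at most $(n/N)^k$. Therefore
$$
\mathbb P(S\text{ is not good})\le\frac N2\cdot\frac{\varepsilon N}{n^2}\cdot\frac{n^2}{N^2}+\frac N6\Big(\frac{2\varepsilon N}{n^{3/2}}\Big)^2\frac{n^3}{N^3}=\frac\varepsilon2+\frac{2\varepsilon^2}3\le\varepsilon .
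$$

Fix a good $S$. The observed order consists of one bit for each block containing two points of $S$, and these blocks lie in distinct active cells. Under both priors, the bits are independent and fair. Thus the data have the same law under $\nu_0$ and $\nu_1$.

There are at most $n/2$ bits, so under $\nu_1$ the posterior is uniform on at least $2^{-n/2}|\mathcal F|$ permutations. With $V=\varepsilon2^{-n/2}|\mathcal F|$, it follows that
$$
\mathbb P_{\nu_1}\big(S\text{ good},\ |\widehat{\mathcal C}|\le V,\ \sigma\in\widehat{\mathcal C}\big)\le\varepsilon .
$$
By validity, the event $\{S\text{ good},\ |\widehat{\mathcal C}|>V\}$ has probability at least $1-\beta-2\varepsilon$ under $\nu_1$. The same holds under $\nu_0$, and hence under $\mathbb P_\sigma$ for some $\sigma$ in the support of $\nu_0$.

**The size of $V$.** The sum of $b$ over all groups is at most $M+2\max_ib_i\le5N/2$. Let $\bar b\in[1,N]$ be the geometric mean of the $b_i$. Applying (5) to each block gives
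$$
\log|\mathcal F|\ge2M\log\bar b-5N\ge N\log\bar b-6N .
$$
By (6), $V^{1/N}\ge\varepsilon\,2^{-1/2}e^{-6}\,\bar b\ge e^{-9}\varepsilon^2\Phi_{1+N/n^2}(D)$. ∎

### A.4 Proof of Theorem 3.4

Write $q=n/N$ and $\lambda=\log(1/\beta)$, so that $\kappa N=\lambda/q^2$. Let $h(x)=(1+x)\log(1+x)-x\log x$, so that $W^\star=e^{h(\kappa)}$. Since $0\le xh'(x)\le1$,
$$
h(x)\le h(ax)\le h(x)+\log a\qquad(a\ge1). \tag{7}
$$

Let $\rho(\tau)$ be the probability that $\tau$ has no inversion in a uniform $n$-subset. Fix $\varepsilon\in(0,1/4)$. Let $\rho_\pm(\tau)$ be the same probability when items are sampled independently at rate $q_\pm=(1\pm\varepsilon)q$. Subsets of an inversion-free set are inversion-free, and the binomial sample sizes concentrate. Therefore, uniformly in $\tau$,
$$
\rho_+(\tau)-o(1)\le\rho(\tau)\le\rho_-(\tau)+o(1). \tag{8}
$$

**Part 1.** The statistic $T$ equals $\log w_0$ when there is no inversion and is larger otherwise. So in the present case $\widehat{\mathcal C}^\star=\{\tau:\rho(\tau)>\beta\}$.

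Take $\tau$ in this set, and consider the graph whose edges are its inversions. Choose an edge-maximal subgraph of maximum degree at most $t=\lceil\varepsilon/q\rceil$, and let $E$ be its number of edges. Eventually $tq_-\le\varepsilon$, so (4) and (8) give
$$
\beta-o(1)\le\exp\big(-Eq^2(1-\varepsilon)^3\big).
$$
Hence, eventually, $E\le\kappa'N$ with $\kappa'=(1-\varepsilon)^{-4}\kappa$.

At most $r=\lceil2\kappa'Nq/\varepsilon\rceil$ vertices have degree $t$ in the subgraph, and $r$ has order $N/n$. By maximality, every inversion outside the subgraph touches one of these vertices. Thus we can delete exactly $r$ items from $\tau$ so that at most $\kappa'N$ inversions remain.

The permutation $\tau$ is determined by the deleted items, their ranks, and the relative order of the other items. Put $x=\kappa'/(1+\kappa')$. By inversion tables, the number of possible relative orders is at most
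$$
x^{-\kappa'N}(1-x)^{-(N-r)}=e^{Nh(\kappa')}(1+\kappa')^{-r}.
$$
Consequently,
$$
|\widehat{\mathcal C}^\star|\le e^{Nh(\kappa')}\Big(\frac{eN}r\Big)^r\Big(\frac N{1+\kappa'}\Big)^r .
$$
Since $N/(1+\kappa')\le n^2/\lambda$, the last two factors are at most $\exp(O(N\log n/n))=e^{o(N)}$. Apply (7) and let $\varepsilon\to0$.

**Part 2.** Let $\mathcal F$ be the set of permutations with at most $L=\lfloor(1-\varepsilon)^3\kappa N\rfloor$ inversions. By (4) and (8), uniformly over $\tau\in\mathcal F$,
$$
\rho(\tau)\ge\exp\big(-(1+\varepsilon)^2(1-\varepsilon)^3\lambda\big)-o(1).
$$
Eventually this is at least $\beta+2c$, for some $c=c(\varepsilon,\beta)>0$.

When $\tau$ has no inversion in $S$, the data under $\tau$ and under $\mathrm{id}$ coincide. Validity at $\tau$ therefore gives $\mathbb P_{\rm id}(\tau\in\widehat{\mathcal C})\ge2c$. The variable $|\widehat{\mathcal C}\cap\mathcal F|/|\mathcal F|$ lies in $[0,1]$ and has mean at least $2c$, so
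$$
\mathbb P_{\rm id}\big(|\widehat{\mathcal C}|\ge c|\mathcal F|\big)\ge c .
$$

To count $\mathcal F$, consider the $\binom{N+L}{N}$ vectors $(g_j)_{j\in[N]}$ of nonnegative integers with sum at most $L$. Writing $g_j=c_j+jm_j$ with $0\le c_j<j$ encodes each vector by an element of $\mathcal F$ and a partition of an integer at most $L$. With the standard entropy bound for binomial coefficients, this gives
$$
|\mathcal F|\,(L+1)\,e^{\pi\sqrt{2L/3}}\ge\binom{N+L}N\ge\frac{e^{Nh(L/N)}}{N+L+1}.
$$
Here $\sqrt L=O(N/n)=o(N)$. Also $L\to\infty$, so eventually $L/N\ge(1-\varepsilon)^4\kappa$. By (7), $(c|\mathcal F|)^{1/N}\ge(1-\varepsilon)^4(1-o(1))W^\star$. It suffices to choose $\varepsilon$ small in terms of $\eta$. ∎

### A.5 Proof of Proposition 3.5

Let $u=\lfloor\varepsilon N/(2n)\rfloor\ge1$, and let $\pi$ be the cyclic shift of $[N]$ by $2u$. With probability at least $1-\varepsilon$, the set $S$ avoids the last $2u$ items, and then $\pi$ and $\mathrm{id}$ give the same data. By validity at $\pi$, with $\mathbb P_{\rm id}$-probability at least $1-\beta-\varepsilon$, the set $S$ avoids these items and $\pi\in\widehat{\mathcal C}$. We work on this event.

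Suppose that $\tau$ is increasing on $S$ and that each $\tau(i)$ lies between $i$ and $\pi(i)$. Then $\pi(i)\in I_i$ implies $\tau(i)\in I_i$, so $\tau\in\widehat{\mathcal C}$.

One such permutation moves the first $N-2u$ items up by $u$, agrees with $\pi$ on the next $u$ items, and fixes the last $u$. Cut $[N-2u]$ into at most $N/u$ blocks of at most $u$ consecutive items. Within each block, permute the ranks of the items outside $S$ arbitrarily. Both conditions are preserved, so (5) gives $|\widehat{\mathcal C}|\ge u^{N-n-2u}e^{-N}$.

Finally, $(n/N)\log u\le1/e$ and $(2u/N)\log u\le\varepsilon(\log N)/n\le1/2$. Hence $W(\widehat{\mathcal C})\ge u/e^2\ge\varepsilon N/(30n)$. ∎

### A.6 Proof of Theorem 4.1

If $w>N$, the bound follows from $N!\le w^N$. Assume $w\le N$.

**Step 1: an exponential moment.** Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$, with ranks $\sigma$. Then $2H_w(\sigma)=A-Z$, where
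$$
A=\sum_{i<j}\frac1{w+j-i},\qquad Z=\sum_{i<j}\frac{\operatorname{sign}(U_j-U_i)}{w+j-i}.
$$
Comparison with an integral gives $A\ge\sum_{j=1}^N\log\frac{w+j}{w+1}\ge N\log\frac N{2ew}$.

Let $\mathcal E$ be the event that each interval $\big(\frac{k-1}N,\frac{k-1/2}N\big)$, $k\in[N]$, contains exactly one of the $U_i$. Each permutation occurs together with $\mathcal E$ with probability $(2N)^{-N}$. Thus
$$
\sum_\sigma e^{-2H_w(\sigma)}=(2N)^Ne^{-A}\,\mathbb E[e^Z\mathbf 1_{\mathcal E}]\le(4ew)^N\,\mathbb E[e^Z\mathbf 1_{\mathcal E}]. \tag{9}
$$

Put $z_j=e^{2\pi\mathrm iU_j}$. On $\mathcal E$, we have $|z_i-z_j|\ge2/N$ for $i\ne j$. We will also use
$$
|1-z|\le|1-tz|+(1-t)\le2|1-tz|\qquad(|z|=1,\ 0\le t\le1). \tag{10}
$$

**Step 2: passing to blocks.** Let $B=\lfloor N/w\rfloor$ and $J_a=\{(a-1)w+1,\dots,aw\}$ for $a\in[B]$. Set $k_{ij}=1/(w(b-a))$ if $i\in J_a$ and $j\in J_b$ with $a\ne b$, and $k_{ij}=0$ otherwise. This kernel is antisymmetric.

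For fixed $i$, we split $\sum_{j>i}|k_{ij}-(w+j-i)^{-1}|$ into three parts.

- Indices $j$ in the block of $i$ contribute at most $1$.
- Indices $j>Bw$ contribute at most $1$.
- If $j$ lies $g\ge1$ blocks after $i$, then $gw<w+j-i<(g+2)w$. These indices contribute at most $\sum_{g\ge1}\big(\frac1g-\frac1{g+2}\big)=\frac32$.

Therefore
$$
Z\le\frac72N+\frac12\sum_{i\ne j}k_{ij}\operatorname{sign}(U_j-U_i). \tag{11}
$$

**Step 3: Fourier expansion.** For $0<|u|<1$ and $0<r\le1$, define
$$
s_r(u)=-\frac2\pi\operatorname{Im}\log\big(1-re^{2\pi\mathrm iu}\big)=\frac2\pi\sum_{\ell\ge1}\frac{r^\ell}{\ell}\sin(2\pi\ell u).
$$
Then $\operatorname{sign}(u)=2u+s_1(u)$. Fix $r=1-N^{-2}$. We substitute $\operatorname{sign}(u)=2u+(s_1-s_r)(u)+s_r(u)$ into (11) and bound the three contributions.

Let $y_b=\sum_{j\in J_b}U_j\in[0,w]$. By (2), the linear term contributes
$$
2\sum_{i\ne j}k_{ij}U_j=2\sum_{a\ne b}\frac{y_b}{b-a}\le2\pi Bw\le2\pi N .
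$$

On $\mathcal E$, differentiating in $r$ and using (10) gives
$$
|(s_1-s_r)(U_j-U_i)|\le\frac2\pi\cdot\frac{2(1-r)}{|z_i-z_j|}\le\frac2{\pi N}.
$$
Since $|k_{ij}|\le1$, the second term contributes at most $N/\pi$.

For the third term, let $P_a(\ell)=\sum_{j\in J_a}z_j^\ell$. Applying (2) at each frequency, its contribution is
$$
\frac1{\pi w}\sum_{\ell\ge1}\frac{r^\ell}\ell\operatorname{Im}\sum_{a\ne b}\frac{\overline{P_a(\ell)}P_b(\ell)}{b-a}
\le\frac1w\sum_a\sum_{\ell\ge1}\frac{r^\ell}\ell|P_a(\ell)|^2=\sum_aQ_a,
$$
where
$$
Q_a=\frac1w\sum_{i,j\in J_a}g_{ij},\qquad g_{ij}=-\log|1-r\bar z_iz_j| .
$$
We have shown that, on $\mathcal E$,
$$
Z\le\Big(\frac72+2\pi+\frac1\pi\Big)N+\sum_{a=1}^BQ_a. \tag{12}
$$

**Step 4: integrating over each block.** We have $g_{ij}\le2\log N$ for all $i,j$. By (10), we also have $g_{ij}\le\log(2/|z_i-z_j|)$ for $i\ne j$.

The diagonal terms of $Q_a$ total $2\log N$. For the other terms, write $\frac1w=\frac1{w(w+1)}+\frac1{w+1}$. Use the first bound on $g_{ij}$ with the first fraction, and the second bound with the second fraction. This gives
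$$
e^{Q_a}\le N^4\,2^w\prod_{\substack{i<j\\ i,j\in J_a}}|z_i-z_j|^{-2/(w+1)} .
$$
Apply (3) with $\gamma=-1/(w+1)$. Since $1\le\Gamma(x)\le1/x$ on $(0,1]$,
$$
\mathbb Ee^{Q_a}\le N^4\,2^w\,\frac{\Gamma\big(\frac1{w+1}\big)}{\Gamma\big(\frac w{w+1}\big)^w}\le N^4\,2^w(w+1)\le N^44^w .
$$

Insert (12) into (9) and drop the indicator. The variables $Q_a$ are independent, so
$$
\sum_\sigma e^{-2H_w(\sigma)}\le\big(16\,e^{9/2+2\pi+1/\pi}\,w\,N^{4/w}\big)^N .
$$
The theorem follows because $\log16+9/2+2\pi+1/\pi<14$. ∎

### A.7 Proof of Proposition 4.2

**The bound on $G$.** If $i<j$ is an inversion, then $(\sigma(i)-i)+(j-\sigma(j))>j-i$. Charge the inversion to an endpoint whose term exceeds $(j-i)/2$. An item $k$ is charged only from one side, determined by the sign of $\sigma(k)-k$, and only from distances below $2d_k$. Hence
$$
H_w(\sigma)\le\sum_k\sum_{t=1}^{2d_k}\frac1{w+t}\le\sum_k\log\Big(1+\frac{2d_k}w\Big).
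$$

Choose $w\in\mathcal W$ with $w_0+d_{(M)}\le w<2(w_0+d_{(M)})$, which is possible since $w_0+d_{(M)}\le2N$. Write $\Phi=\Phi_{w_0}(d(\sigma))$, so that $w\le2\Phi$. For $i>M$ we have $1+2d_{(i)}/w\le3$, and for $i\le M$ we have $w+2d_{(i)}\le4(w_0+d_{(i)})$. Thus
$$
NG(\sigma)\le(N-2M)\log w+2M\log(4\Phi)+2N\log3\le N\log(36\Phi).
$$

**The estimation error.** Fix $w\in\mathcal W$. Let $a_{ij}=a_{ji}$ be the summand of $H_w(\sigma)$ for the pair $\{i,j\}$, with $a_{ii}=0$. Then
$$
\sum_{i<j}a_{ij}^2\le\frac Nw,\qquad \sum_ja_{ij}\le2\log\Big(1+\frac Nw\Big)\le2\log(1+n^2).
$$

The inclusion indicators of two disjoint pairs have nonpositive covariance. Two pairs sharing one item both lie in $S$ with probability at most $pn/N$. Using $1/p\le2N^2/n^2$, we obtain
$$
\operatorname{Var}\Big(\frac{\widehat H_w}N\Big)\le\frac1{pN^2}\Big[\sum_{i<j}a_{ij}^2+\frac nN\sum_i\Big(\sum_ja_{ij}\Big)^2\Big]\le\frac{2N}{n^2w}+\frac{8\log^2(1+n^2)}n .
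$$

Finally, $|\widehat G-G|\le\frac2N\max_{w\in\mathcal W}|\widehat H_w-H_w|$. Summing the variances over $\mathcal W$ gives
$$
\mathbb E_\sigma(\widehat G-G)^2\le16+\frac{32\,(3+2\log_2n)\log^2(1+n^2)}n,
$$
which is bounded uniformly in $n$. ∎
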